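# Noise Amplification over Lossy Networks with Generic Sampling: Exact Growth Rate under Round-Robin Scheduling and a Constant-Factor Optimal Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the state of an unstable, detectable linear plant can be observed when $p$ distributed samplers share one channel. The channel carries one noisy sample per period $T$ and may drop up to $\bar d$ packets in a row. The state matrix and the observable subspace of each sampler are otherwise arbitrary. We prove two results for almost every $T$ and almost every output matrix with these subspaces. First, under round-robin scheduling, the smallest worst-case error is $e^{\kappa(\bar d+1)T}$ up to a factor polynomial in $\bar d$, where $\kappa$ is given by a finite assignment problem. This rate lies between the entropy $H$ of the plant and $pH$, and both ends occur. Second, some periodic schedule has rate at most $100H$, whatever the order of the plant and the number of samplers. No protocol that sends one raw sample per period has rate below $H$.

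## 1. Introduction

When sensors report over a shared and unreliable channel, the channel limits the accuracy of every state estimator. Several such limits are known. Tatikonda and Mitter (2004) showed that, when measurements may be encoded, the required data rate is the entropy $H$ of the plant, that is, the sum of the real parts of its unstable eigenvalues. Braslavsky et al. (2007) found the same quantity for a single noisy loop. For raw samples, Sinopoli et al. (2004) and Park and Sahai (2013) studied the critical probability of random dropouts. For adversarial dropouts, Jungers et al. (2018) proved that observability is decidable, and Arora and Dilip (2020) computed worst-case performance by searching over dropout patterns. Baranowski (2026) studied how many noisy samples minimax reconstruction needs.

Distributed sensors must also take turns, and round-robin scheduling is the usual rule (Nešić and Teel, 2004). Tadenuma et al. (2018) designed observers for round-robin scheduling with retransmission and at most $\bar d$ successive dropouts. They charted numerically the pairs $(T,\bar d)$ for which their linear matrix inequalities are feasible, and left open how conservative the chart is. Their model has no noise, so it does not show what dropouts cost in accuracy, or how much of that cost is due to the protocol. On the choice of protocol, Zhao et al. (2014) showed that periodic schedules approximate optimal ones. If each sampler sees one mode of its own, scheduling becomes the bamboo garden trimming problem, for which Gąsieniec et al. (2017) gave schedules within a factor 2 of the total growth rate. In general, however, a sampler also sees modes that other samplers are meant to track, and errors cascade from one to the next.

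In this paper, we determine the exponential rate at which the best achievable error grows with $\bar d$ under round-robin scheduling. The rate equals $H$ if every sampler can detect the plant alone, and it can be as large as $pH$. We then construct a periodic schedule with rate at most $100H$. Thus, without any encoding at the sensors, the entropy limit is met within an absolute constant factor. Both results allow complex eigenvalues, Jordan blocks and any overlap between samplers. They are asymptotic in $\bar d$, and hold for almost all sampling periods and output matrices with given observable subspaces. We know of no earlier result of either kind for overlapping samplers.

The rest of the paper runs as follows. Section 2 states the problem, Section 3 states and proves the results, and Section 4 gives examples.

### Notations

We write $\mathbb N=\{0,1,\dots\}$ and $[p]=\{1,\dots,p\}$. For $b\in\mathbb N^p$ and $J\subset[p]$, let $b(J)=\sum_{i\in J}b_i$. Norms are Euclidean, $\sigma_{\min}$ is the smallest singular value, and $\wedge$ is the exterior product. Given a size parameter $N\ge2$, we write $X\lesssim Y$ for $X\le N^{O(1)}Y$, and $X\approx Y$ if also $Y\lesssim X$. The exponent may depend on $A$, $C$ and $T$, but not on $N$ or on the reception times.

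We shall use the following facts, due to Rado (1942) and Edmonds (1970).

**Lemma 1.** *Let $W_1,\dots,W_p$ be finite-dimensional subspaces of a vector space and let $\rho(J)=\dim\sum_{i\in J}W_i$. Call $b\in\mathbb N^p$ independent if $b(J)\le\rho(J)$ for all $J$, and a base if also $b([p])=\rho([p])$.*

1. *A vector $b$ is independent if and only if one can pick $b_i$ vectors from each $W_i$ so that all the picked vectors are linearly independent.*
2. *If $b$ is independent but not a base, and $\hat b$ is a base, then $b$ stays independent when 1 is added to some coordinate $i$ with $\hat b_i>0$.*
3. *For $\ell\in\mathbb R^p$ and $\theta_*\le\min_i\ell_i$,*
$$\min_{b\ \mathrm{base}}\sum_i\ell_ib_i=\rho([p])\theta_*+\int_{\theta_*}^\infty\big(\rho([p])-\rho(\{i:\ell_i\le\theta\})\big)\,d\theta .$$

## 2. Problem Formulation

Consider the plant
$$\dot x=Ax+Bu+w,\qquad y=Cx+v, \tag{1}$$
with state $x\in\mathbb R^n$, output $y\in\mathbb R^p$ and known input $u$. The unknown quantities satisfy $\|x(0)\|\le1$, $\|w(t)\|\le1$ and $|v_i(t)|\le1$. Let $c_i$ be the $i$th row of $C$.

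At each time $kT$, one sampler $i$ sends $y_i(kT)$. The packet at time 0 arrives, and afterwards at most $\bar d$ successive packets are dropped. We put
$$h=(\bar d+1)T .$$
The observer learns the time, index and value of each packet that arrives, and nothing about the others.

A *protocol* is any deterministic causal rule for choosing the sender. It may use the past dropouts and all the measurements. Two protocols matter here.

1. *Round-robin scheduling* (Tadenuma et al., 2018). Sampler $i$ sends its current sample in each period until one arrives. The turn then passes to sampler $i+1$ modulo $p$.
2. *Periodic schedule.* A periodic sequence $a(j)\in[p]$ is fixed. Sampler $a(j)$ sends throughout $[jh,(j+1)h)$. No acknowledgments are needed.

An *observer* is any causal map from the input and the received packets to an estimate $\hat x$. For a given protocol, the *noise amplification* is
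$$\gamma(\bar d)=\inf_{\text{observers}}\ \sup\|x(t)-\hat x(t)\|,$$
where the supremum is over $t$, $u$, $x(0)$, $w$, $v$ and the dropout patterns.

Our upper bounds use only observers of the form
$$\dot{\hat x}=A\hat x+Bu+L(t)\big(y_{i_j}(t_j)-c_{i_j}\hat x(t_j)\big),\qquad t_j\le t<t_{j+1}, \tag{2}$$
with $\hat x(0)=0$. Here $t_j$ and $i_j$ are the time and the sender of the $j$th packet used. This is the observer of Tadenuma et al. (2018), except that the gain may depend on a fixed number of past reception times.

**Problem 2.** Determine the growth rate of $\gamma(\bar d)$ under round-robin scheduling, and find how far another protocol can reduce it.

Some degenerate cases have to be excluded. For example, let $p=1$, let $A$ have the eigenvalues $1\pm\mathrm i\omega$ with $\omega\neq0$, and let $\omega T/\pi$ be rational. For large $\bar d$, the channel can deliver only zeros of a growing oscillation, and then $\gamma=\infty$. We therefore fix what each sampler can observe and let the remaining data be generic.

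**Assumption 3.** A detectable pair $(A,C^0)$ is given, and $A$ has an eigenvalue with positive real part.

Let $O_i=\operatorname{span}\{c_i^0A^l:l\ge0\}$ and $\mathcal C=O_1\times\dots\times O_p$. Almost every $C\in\mathcal C$ has the same spaces $O_i$ as $C^0$. The phrase "almost every $(T,C)$" refers to Lebesgue measure on $(0,\infty)\times\mathcal C$.

## 3. Observer and Schedule Design

In this section, we reduce Problem 2 to assigning eigenvalues to received samples.

### 3.1 Main Results

Let $\Lambda$ be the set of eigenvalues $\lambda$ of $A$ with $\alpha_\lambda:=\operatorname{Re}\lambda\ge0$, and let $n_\lambda$ be their algebraic multiplicities. Define
$$\nu=\sum_{\lambda\in\Lambda}n_\lambda,\qquad H=\sum_{\lambda\in\Lambda}n_\lambda\alpha_\lambda,$$
$$O_{i\lambda}=\{\eta\in O_i\otimes\mathbb C:\eta(A-\lambda I)^n=0\},\qquad \rho_\lambda(J)=\dim\sum_{i\in J}O_{i\lambda}.$$
Detectability means that $\rho_\lambda([p])=n_\lambda$ for all $\lambda\in\Lambda$.

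A *list* is a finite family of samples, the $k$th having a sender $i_k$ and an age $s_k\ge0$. An *assignment of size $q$* gives an eigenvalue $\lambda_k\in\Lambda$ to each of $q$ samples, subject to
$$\#\{k:\lambda_k=\lambda,\ i_k\in J\}\le\rho_\lambda(J)\qquad\text{for all }\lambda\in\Lambda,\ J\subset[p]. \tag{3}$$
Its *cost* is $\sum_k\alpha_{\lambda_k}s_k$. Let $m_q$ be the least cost of an assignment of size $q$, or $\infty$ if there is none. A list with $\nu$ samples from every sampler has $m_\nu<\infty$. Whenever $m_\nu<\infty$, we put
$$\mu=m_\nu-m_{\nu-1}.$$

Finally, let $\kappa$ be the maximum of $\mu$ over the lists
$$i_k\equiv j-k\pmod p,\qquad s_k=g_1+\dots+g_k,\qquad k=1,\dots,\nu p, \tag{4}$$
where $j\in[p]$ and $g\in[0,1]^{\nu p}$. It depends only on the numbers $\alpha_\lambda$ and $\rho_\lambda(J)$.

**Theorem 4.** *Under Assumption 3, for almost every $(T,C)$, round-robin scheduling has*
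$$\ln\gamma(\bar d)=\kappa h+O(\ln\bar d)\qquad(\bar d\to\infty).$$
*An observer of the form (2) attains this rate.*

**Theorem 5.** *Under Assumption 3, the following hold as $\bar d\to\infty$.*

1. *For every $(T,C)$, every protocol has $\ln\gamma(\bar d)\ge Hh-O(1)$.*
2. *There is a periodic sequence $a$, depending only on the numbers $\alpha_\lambda$ and $\rho_\lambda(J)$, whose schedule has*
$$\ln\gamma(\bar d)\le100Hh+O(\ln\bar d)$$
*for almost every $(T,C)$. An observer of the form (2) achieves this bound.*

Let $E_i=\sum_\lambda\alpha_\lambda\rho_\lambda(\{i\})$ be the entropy seen by sampler $i$.

**Corollary 6.** *Under Assumption 3, $H\le\kappa\le p\max_iE_i\le pH$. If every pair $(A,c_i^0)$ is detectable, then $\kappa=H$. If $\sum_iE_i=H$, so that no unstable mode is shared, then $\kappa=p\max_iE_i$.*

**Remark 7.** For the upper bounds, a fixed local filter removes the exceptional matrices $C$. Let sampler $i$ send $\sum_{l<n}f_{il}\,y_i(t-lT)$, omitting negative times. Up to known and bounded terms, this replaces $c_i$ by $\sum_lf_{il}c_ie^{-AlT}$. For all but countably many $T$, these rows fill the observable row space of $c_i$. With such filters, the upper bounds hold for every detectable $(A,C)$ with $H>0$ and almost every $(T,f)$.

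### 3.2 Proof of Theorem 4

Let $\mathcal X$ be the real invariant subspace of $A$ that belongs to $\Lambda$. In this subsection, all row vectors are restricted to $\mathcal X$.

We shall read singular values from assignment costs. This idea is familiar for matrices with generic entries (Murota, 2000; Hook, 2015). Here the entries are strongly dependent and the channel chooses the times, so cancellation must be excluded for all patterns at once. Related determinant estimates for random dropouts appear in Park and Sahai (2013).

We begin with one sampler. For a multiset $z$ of $q\le\nu$ elements of $\Lambda$, let
$$V_z(s)=\det\big[s_k^{\,j}e^{-\lambda s_k}\big].$$
The rows are indexed by $k=1,\dots,q$, and the columns by the pairs $(\lambda,j)$ with $j\geq 0$ less than the multiplicity of $\lambda$ in $z$. Let $m_z(s)$ be the least cost of matching $z$ to the ages $s_1,\dots,s_q$.

**Lemma 8.** *For almost every $T$, we have $|V_z(s)|\gtrsim e^{-m_z(s)}$ for all $z$ and all distinct $s_1,\dots,s_q\in\{0,T,\dots,NT\}$.*

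*Proof.* Fix $z$ and a bounded range $0<T\le T_1$. Fix a vector $l$ of distinct nonnegative integers, and take $N=2+\max_kl_k$. Put
$$f(T)=V_z(Tl)\,e^{Tm_z(l)}.$$
This is a sum of $q!$ terms, each a polynomial of degree less than $q^2$ times $e^{\zeta T}$, with $|\zeta|=O(N)$.

Choose $\delta\in(0,1]$ no larger than any gap between distinct values of $\alpha_\lambda$. A term has $\operatorname{Re}\zeta=0$ if it pairs larger real parts with smaller ages. Otherwise one exchange lowers its cost by at least $\delta$, so $\operatorname{Re}\zeta\le-\delta$.

Let $f_0$ be the sum of the terms with $\operatorname{Re}\zeta=0$. Up to sign, it is a product of determinants of the same type as $V_z$, one for each real part, with purely imaginary exponents. The Taylor series of such a determinant of size $q'$ begins with
$$\text{(nonzero constant)}\cdot\prod_{k<k'}(l_{k'}-l_k)\cdot T^{q'(q'-1)/2},$$
because its column functions have nonzero Wronskian. Hence some derivative of $f_0$ at 0, of order less than $q^2$, is bounded away from zero uniformly in $l$.

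The function $f$ solves a linear differential equation of order $Q=q!\,q^2$ whose characteristic roots are the numbers $\zeta$. Let $M$ be its companion matrix, so that $\|M\|\lesssim1$. Let $F=(f,\dots,f^{(Q-1)})^\top$, and define $F_0$ from $f_0$ in the same way. Then
$$F_0(0)=\frac1{2\pi\mathrm i}\oint e^{-\zeta T}(\zeta I-M)^{-1}F(T)\,d\zeta .$$
The contour is a rectangle of height $O(N)$ with sides on $\operatorname{Re}\zeta=\pm\delta/2$. It encloses the imaginary roots and stays at distance at least $\delta/2$ from all roots. By Cramer's rule, the resolvent has norm $\lesssim1$ on it. Thus $\|F(T)\|\gtrsim1$ uniformly on $(0,T_1]$. Also $\|F'(T)\|\lesssim1$ there.

We can therefore split $(0,T_1]$ into $N^{O(1)}$ intervals, on each of which the real or imaginary part of one $f^{(j)}$, $j<Q$, has modulus $\gtrsim1$. If a real function satisfies $|\phi^{(j)}|\ge a$ on an interval, with $j\ge1$, then $\{|\phi|<\epsilon\}$ has measure $O((\epsilon/a)^{1/j})$ (Carbery et al., 1999). So $\{|f|<\epsilon\}$ has measure $\lesssim\epsilon^{1/Q}$ for $\epsilon\le1$.

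Take $\epsilon=N^{-\beta}$ with a large constant $\beta$. These measures are then summable over $l$. By the Borel–Cantelli lemma, almost every $T$ has $|f(T)|\ge N^{-\beta}$ for all but finitely many $l$. Each $f$ has only isolated zeros, so the remaining $l$ are covered by enlarging the exponent. ∎

We next pass to several samplers.

**Proposition 9.** *For almost every $(T,C)$, the following holds for each fixed $K$. Take any list of at most $K$ samples with distinct ages in $\{0,T,\dots,NT\}$ and $m_\nu<\infty$. Then the matrix $\mathcal O$ with rows $c_{i_k}e^{-As_k}$ satisfies*
$$\sigma_{\min}(\mathcal O)\approx e^{-\mu}.$$

*Proof.* The product of the $q$ largest singular values of $\mathcal O$ equals, within a constant factor, the largest norm of an exterior product of $q$ rows. Apply this with $q=\nu$ and $q=\nu-1$. It then suffices to show that every list of exactly $q\le\nu$ samples satisfies
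$$\|\Delta(C)\|\approx e^{-m_q},\qquad\text{where }\Delta(C)=\bigwedge_{k=1}^qc_{i_k}e^{-As_k}. \tag{5}$$

For the upper bound, split each row into its components in the spaces $O_{i_k\lambda}$. The $\lambda$-component has norm $\lesssim e^{-\alpha_\lambda s_k}$. A term of the expanded product vanishes unless (3) holds. This gives $\|\Delta(C)\|\lesssim e^{-m_q}$.

For the lower bound, suppose that $m_q<\infty$ and take an optimal assignment. Lemma 1(1) gives linearly independent vectors $\eta_k\in O_{i_k\lambda_k}$. We choose them to depend only on the pairs $(i_k,\lambda_k)$, so that they come from a fixed finite set.

*Step 1: one sampler.* Fix $i$. Suppose that it has $d\geq1$ samples, with ages $s$ and assigned multiset $z$, and let $\omega=\bigwedge_{k:i_k=i}\eta_k$. Write $O=O_i\otimes\mathbb C$. We claim that $\omega$ is a linear combination of the products $\bigwedge_{k:i_k=i}c\,e^{-As_k}$, where $c$ runs through a fixed finite subset of $O$, with coefficients $\lesssim e^{m_z(s)}$.

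Identify $\bigwedge^dO$ with the alternating tensors, and let $A_l$ act as $A$ on the $l$th factor. Put $\omega_0=c_i^0\wedge c_i^0A\wedge\dots\wedge c_i^0A^{d-1}$. For entire functions $\phi_1,\dots,\phi_d$,
$$\bigwedge_kc_i^0\phi_k(A)=\omega_0\,S(A_1,\dots,A_d),\qquad S(\zeta)=\frac{\det[\phi_k(\zeta_l)]}{\det[\zeta_l^{k-1}]}, \tag{6}$$
and $S$ is entire and symmetric. Let $\mathcal R$ be the commutative algebra of operators on $\bigwedge^dO$ given by symmetric polynomials in $A_1,\dots,A_d$. By (6), the map $R\mapsto\omega_0R$ sends $\mathcal R$ onto $\bigwedge^dO$. By commutativity it is also injective.

Let $S_s\in\mathcal R$ be the operator in (6) for $\phi_k(\zeta)=e^{-s_k\zeta}$. The space $\bigwedge^dO$ is a direct sum of $\mathcal R$-invariant subspaces, one for each multiset of eigenvalues, spanned by products of generalized eigenvectors. Let $W_z\ni\omega$ be the summand for $z$.

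The only eigenvalue of $S_s$ on $W_z$ is $S(z)$, which is a fixed nonzero multiple of $V_z(s)$. The expansion used for the upper bound shows that the $W_z$-component of $\omega_0S_s$ has norm $\lesssim e^{-m_z(s)}$. Since $\omega_0$ generates $\bigwedge^dO$ under $\mathcal R$, the same bound holds for the norm of $S_s|_{W_z}$. Lemma 8 and Cramer's rule now give
$$\|(S_s|_{W_z})^{-1}\|\lesssim e^{m_z(s)} .$$
Write $\omega(S_s|_{W_z})^{-1}=\omega_0R$. Then $\omega=\omega_0S_sR$ and $\|R\|\lesssim e^{m_z(s)}$.

By polarization, $\mathcal R$ has a basis of operators $\phi(A_1)\cdots\phi(A_d)$ with polynomials $\phi$. For these,
$$\omega_0S_s\,\phi(A_1)\cdots\phi(A_d)=\bigwedge_{k:i_k=i}c_i^0\phi(A)e^{-As_k}.$$
Expanding $R$ in this basis proves the claim.

*Step 2: all samplers.* Take the exterior product of these expansions over $i$. The nonzero vector $\bigwedge_k\eta_k$ becomes a combination of values of $\Delta$ at a fixed finite set of complex points, with coefficients $\lesssim e^{m_q}$. Hence the polynomial map $\Delta$, whose degree is at most $\nu$, has a coefficient of modulus $\gtrsim e^{-m_q}$.

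On a fixed ball, a polynomial of degree at most $\nu$ is smaller than $\epsilon$ times its largest coefficient only on a set of measure $O(\epsilon^{1/\nu})$ (Brudnyi and Ganzburg, 1973). The Borel–Cantelli argument of Lemma 8, now applied to $C$, proves (5). ∎

The next proposition turns this estimate into an observer. Its gain comes from a finite-window Gramian, as in receding-horizon designs (Kwon and Pearson, 1978). We discard the countably many $T$ for which $\Gamma=\int_0^Te^{At}dt$ is singular.

**Proposition 10.** *Let $(T,C)$ be as in Proposition 9, and fix $K$ and $\bar\kappa$. Suppose that the observer uses packets at times $0=t_0<t_1<\cdots$. Extend the times and senders fictitiously to $j<0$, with $t_j\in T\mathbb Z$ and $0<t_{j+1}-t_j\le2h$ for all $j$. Suppose that, at every $t\in[t_j,t_{j+1}]\cap T\mathbb Z$, the list of packets $j,\dots,j-K+1$ has $m_\nu<\infty$ and $\mu\le\bar\kappa h$. Then an observer (2) has error $\lesssim e^{\bar\kappa h}$, where $N=2K(\bar d+1)$.*

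*Proof.* We take all gains in $\mathcal X$. The stable part of the error is then bounded, and we count it as additional measurement noise. Let $\varepsilon$ be the part of the error in $\mathcal X$. Let $\mathcal O_j(t)$ have the rows
$$2^{-l}c_{i_{j-l}}e^{-A(t-t_{j-l})},\qquad 0\le l<K.$$
Proposition 9 gives $\sigma_{\min}(\mathcal O_j(t))\gtrsim e^{-\bar\kappa h}$ on $[t_j,t_{j+1}]$, since times between grid points cost only a constant factor. Put
$$M_j=\begin{pmatrix}c_{i_j}\\ \tfrac12\mathcal O_{j-1}(t_j)\end{pmatrix},\qquad G_j=(M_j^\top M_j)^{-1}c_{i_j}^\top .$$

First let the estimate jump at $t_j$, so that $\varepsilon^+=\varepsilon-G_j(c_{i_j}\varepsilon+v)$. Then $M_j\varepsilon^+$ is the orthogonal projection of the vector $(-v,\tfrac12\mathcal O_{j-1}\varepsilon)$ onto the range of $M_j$. The first $K$ rows of $M_j$ form $\mathcal O_j(t_j)$. Therefore
$$\|\mathcal O_j\varepsilon^+\|\le|v|+\tfrac12\|\mathcal O_{j-1}\varepsilon\|.$$
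Between jumps, the derivative of $\mathcal O_j\varepsilon$ is $\mathcal O_j$ applied to the $\mathcal X$-part of $w$, and $\|\mathcal O_j\|\lesssim1$. Hence $\|\mathcal O_j\varepsilon\|\lesssim1$ at all times, and $\|\varepsilon\|\lesssim e^{\bar\kappa h}$.

To obtain the form (2), use $L(t)=\Gamma^{-1}e^{AT}G_j$ on $[t_j,t_j+T)$, and $L(t)=0$ on $[t_j+T,t_{j+1})$. This has the same effect as the jump by the time $t_j+T$. Until then, the two estimates differ by $O(\|\varepsilon^+-\varepsilon\|)$. ∎

*Proof of Theorem 4.* Under round-robin scheduling, the latest $\nu p$ packets form a list (4) with the ages multiplied by $h$. Proposition 10 gives the upper bound.

For the lower bound, take a list (4) with $\mu=\kappa$. Choose a dropout pattern that begins with between $\nu p$ and $\nu p+p$ receptions without dropouts. Let it continue with $\nu p$ receptions that have the senders of this list. We can arrange that, at some time $t\in T\mathbb N$, these are the latest receptions and have the ages $hs_k+O(1)$.

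An optimal assignment needs only the latest $\nu$ samples of each sampler. So the list of all received packets has $\mu=\kappa h+O(1)$. By Proposition 9, there is a trajectory in $\mathcal X$ with $u=0$ and $w=0$ such that $\|\mathcal Ox(t)\|=1$ and $\|x(t)\|\gtrsim e^{\kappa h}$.

By the same proposition, the first $\nu p$ samples are a fixed injective linear function of $x(0)$. Hence $\|x(0)\|=O(1)$. After division by a constant, both $x$ and $-x$ are admissible, and the noise can make all their received samples zero. Every observer errs by at least $\|x(t)\|$ on one of them. ∎

### 3.3 Rescheduled Samplers

We now prove Theorem 5. The task is to find a polling order for which $\mu$ stays below a constant times $H$. We steer the order by the dual variables of the assignment problem.

Until Step 4 of Proposition 12, we delete from $\Lambda$ the eigenvalues on the imaginary axis, and adjust $\nu$ accordingly. Let $\mathcal B_\lambda$ be the set of bases for $\rho_\lambda$. Fix one base $(\hat b_{i\lambda})_i\in\mathcal B_\lambda$ for each $\lambda$, and put
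$$H_i=\sum_\lambda\alpha_\lambda\hat b_{i\lambda},\qquad\text{so that}\qquad\sum_iH_i=H .$$

For a list with $m_\nu<\infty$ and a real array $\ell=(\ell_{i\lambda})$, define
$$\psi_k(\ell)=\max\Big\{0,\ \max_\lambda(\ell_{i_k\lambda}-\alpha_\lambda s_k)\Big\},\qquad \Phi(\ell)=\sum_\lambda\min_{b\in\mathcal B_\lambda}\sum_i\ell_{i\lambda}b_i-\sum_k\psi_k(\ell).$$
Then
$$\max_\ell\Phi(\ell)=m_\nu . \tag{7}$$
To see this, relax an assignment to weights $\xi_{k\lambda}\ge0$ with $\sum_\lambda\xi_{k\lambda}\le1$. Require each vector $(\sum_{k:i_k=i}\xi_{k\lambda})_i$ to equal a point of the convex hull of $\mathcal B_\lambda$. These weights form a face of the intersection of two matroid polytopes, which is integral (Edmonds, 1970). So the relaxed minimum is $m_\nu$. Attaching the multipliers $\ell_{i\lambda}$ to the equalities gives the dual function $\Phi$, and (7) is linear programming duality.

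One may think of $\ell_{i\lambda}$ as the logarithm of the uncertainty in the $\lambda$-component of $y_i$. Define the *level* of sampler $i$ by
$$\ell_i=\max\{\ell_{i\lambda}:\alpha_\lambda\le H_i\},$$
with $\ell_i=-\infty$ if $H_i=0$. This maximum includes every $\lambda$ with $\hat b_{i\lambda}>0$.

**Lemma 11.** *Let $\ell$ maximize $\Phi$.*

1. *We have $\mu\le\max_i\ell_i$ and $m_\nu\le\nu\max_i\ell_i$.*
2. *Increase all ages by 1 and add any sample of age 0. The new list has a maximizer $\ell'$ with $\ell'_{i\lambda}\le\ell_{i\lambda}+\alpha_\lambda$ for all $i,\lambda$.*
3. *If $\psi_k>0$, let $\beta_k$ be the least $\alpha_\lambda$ among the $\lambda$ that attain $\psi_k$. Then, for every $\theta\ge0$,*
$$\sum_{k:\psi_k>\theta}\beta_k\le\sum_{i:\ell_i>\theta}H_i . \tag{8}$$

*Proof.* (1) Take an assignment of size $\nu-1$. Its count vectors are bases, except for one $\lambda$. By Lemma 1(2), that vector becomes a base when a unit is added at some $i$ with $\hat b_{i\lambda}>0$. Since $\alpha_{\lambda_k}s_k\ge\ell_{i_k\lambda_k}-\psi_k$, the cost is at least $\Phi(\ell)-\ell_{i\lambda}\ge m_\nu-\ell_i$. The second bound follows from $\Phi(\ell)\le\sum_{i,\lambda}\ell_{i\lambda}\hat b_{i\lambda}$.

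(2) We use the lattice argument of Topkis (1978). Let $\Phi_0$ be the dual function after the ages are increased, before the sample is added. It is maximized by $\bar\ell_{i\lambda}=\ell_{i\lambda}+\alpha_\lambda$. Let $\ell''$ be any maximizer for the new list. Let $\ell'$ and $\ell^+$ be the entrywise minimum and maximum of $\bar\ell$ and $\ell''$. Then
$$\Phi_0(\ell')+\Phi_0(\ell^+)\ge\Phi_0(\bar\ell)+\Phi_0(\ell'').$$
For the first sum in $\Phi_0$, this follows from Lemma 1(3) and the submodularity of $\rho_\lambda$. For each $-\psi_k$, it follows from the definition. Hence $\Phi_0(\ell')\ge\Phi_0(\ell'')$. The term $\psi$ of the new sample is nondecreasing in $\ell$, and $\ell'\le\ell''$. So $\ell'$ is also a maximizer for the new list.

(3) Lower every entry $\ell_{i\lambda}>\theta$ by $\epsilon\alpha_\lambda$, with $\epsilon>0$ small. Each $\psi_k>\theta$ falls by $\epsilon\beta_k$, and no $\psi_k$ rises. Put $J=\{i:\ell_{i\lambda}\le\theta\}$. By Lemma 1(3), the $\lambda$-term of the first sum falls by
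$$\epsilon\alpha_\lambda\big(n_\lambda-\rho_\lambda(J)\big)\le\epsilon\alpha_\lambda\sum_{i\notin J}\hat b_{i\lambda}.$$
The total of these losses is at most $\epsilon\sum_{i:\ell_i>\theta}H_i$. Since $\Phi$ cannot increase, (8) follows. ∎

Inequality (8) limits the total share $H_i$ of the samplers that keep a high level despite frequent polling. These few samplers can then be polled still more often, which stops the cascade.

**Proposition 12.** *There are a periodic sequence $a$ and an integer $K$ such that, for every $j$, the list with senders $a(j-l)$ and ages $l=0,\dots,K-1$ has $m_\nu<\infty$ and $\mu\le94H$. This holds for the original set $\Lambda$.*

*Proof. Step 1: the rule.* At step 0, take $\nu$ fictitious samples of age 0 from every sampler, and the maximizer $\ell(0)=0$. At step $j\ge1$, increase the ages by 1, add a sample from $a(j)$, and choose $\ell(j)$ by Lemma 11(2).

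Define the thresholds
$$\theta_0=0,\qquad\theta_{r+1}=\theta_r+5\delta_r,\qquad\delta_r=2(2^{2-r}+4^{-r})H .$$
All of them are less than $280H/3<94H$. Choose $R$ so that $4^{-R}H$ is less than every positive $H_i$.

Each sampler with $H_i>0$ has a *request* $(i,r)$ for every $r\ge0$. This request has the *period*
$$D_{ir}=\lceil2^{2-r}H/H_i\rceil,$$
and it is *active* at step $j$ if $\ell_i(j)>\theta_r$. Every sampler also has one request of period $D_*=2^{R+1}p$, which is active at all steps $j\ge1$.

A request of sampler $i$ *waits* at step $j$ if it is active and $a(j)\ne i$. A request of period $D$ is *due* at step $j$ if it waits at all the steps $j-D+1,\dots,j$. Let $a(j+1)$ be the sampler of a due request with the least period, or any sampler if no request is due. This priority rule is that of Liu and Layland (1973).

We prove by induction on $j$ that
$$Y_r(j):=\sum_{i:\ell_i(j)>\theta_r}H_i\le4^{-r}H\qquad\text{for all }r. \tag{9}$$
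This is clear for $j=0$. Suppose that it holds at all steps before $j$.

*Step 2: up to step $j$, no request of period $D$ waits for $2D$ consecutive steps.* At each step before $j$, (9) shows that no request with $r\ge R$ is active. It also shows that the reciprocal periods of the active requests add up to at most
$$\sum_{r<R}\frac{2^{r-2}Y_r}{H}+\frac p{D_*}\le\frac12 . \tag{10}$$

Suppose that a request waits at the steps $j'-2D+1,\dots,j'$, where $j'\le j$. It is then due at $j'-D,\dots,j'-1$. Each of the $D$ choices made after these steps serves a due request of some period $D'\le D$. For each choice, charge $1/D'$ to each of the $D'$ steps that made the served request due.

The steps charged for two services of the same request are disjoint, because a service interrupts its waiting. All charged steps lie in $j'-2D+1,\dots,j'-1$. So (10) gives $D\le(2D-1)/2$, a contradiction.

*Step 3: proof of (9) at step $j$.* We use induction on $r$. The case $r=0$ is trivial. Suppose that $Y_r(j)\le4^{-r}H$, and take $i$ with $\ell_i(j)>\theta_{r+1}$. Then $H_i\le4^{-r}H$, so $D=D_{ir}$ satisfies $2DH_i\le\delta_r$.

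The function
$$\varphi(s)=\max\{\ell_{i\lambda}(j)-\alpha_\lambda s:\alpha_\lambda\le H_i\}$$
is convex and strictly decreasing, with slopes of modulus at most $H_i$. Define $s^*>0$ by $\varphi(s^*)=\theta_r$. Lemma 11(2) gives $\ell_i(j-s)\ge\varphi(s)$ for $s=0,\dots,j$. Since $\ell_i(0)=0$, we get $s^*\le j$. Moreover, the request $(i,r)$ was active at each step $j-s$ with $0\le s<s^*$.

Let $\sigma_1<\dots<\sigma_q$ be the ages below $s^*$ of the samples of sampler $i$, and put $\sigma_{q+1}=s^*$. By Step 2, $\sigma_1\le2D$ and $\sigma_{l+1}-\sigma_l\le2D$. Let $\varphi'$ be the right derivative. Convexity gives
$$5\delta_r<\varphi(0)-\varphi(s^*)\le2D\Big(H_i+\sum_{l=1}^q|\varphi'(\sigma_l)|\Big).$$
Since $2D\le\delta_r/H_i$, it follows that $\sum_{l\le q}|\varphi'(\sigma_l)|>4H_i$.

Let $k$ be the sample of age $\sigma_l$. Then $\psi_k\ge\varphi(\sigma_l)>\theta_r$. Also $\beta_k\ge|\varphi'(\sigma_l)|$. This is clear if $\beta_k>H_i$. Otherwise, the eigenvalue that defines $\beta_k$ also attains $\varphi(\sigma_l)$, and $|\varphi'(\sigma_l)|$ is the least real part that does so.

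Summing over these samples and over all such $i$, and applying (8) with $\theta=\theta_r$, we obtain $4Y_{r+1}(j)\le Y_r(j)$. This proves (9).

*Step 4: a finite window and a period.* By (9), $Y_R(j)=0$, so all levels stay below $94H$. Lemma 11(1) gives $\mu\le94H$ and $m_\nu\le94\nu H$ at every step. An optimal assignment of size $\nu$ therefore uses only ages up to $K_0=94\nu H/\min_\lambda\alpha_\lambda$.

Choose an integer $K>K_0+2nD_*+1$. For $j\ge K$, keep only the latest $K$ samples, none of which is fictitious. This leaves $m_\nu$ unchanged and cannot lower $m_{\nu-1}$.

Now restore the eigenvalues on the imaginary axis. By Step 2, applied to the requests of period $D_*$, the window contains $n$ samples of every sampler that are older than $K_0$. These samples take the restored eigenvalues at no cost, so the least cost of a full assignment is unchanged. An assignment that omits one eigenvalue omits at most one with positive real part. Thus $\mu\le94H$ still holds.

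Finally, two of the windows of length $K$ have the same sequence of senders. Repeating the segment between them gives a periodic sequence, all of whose windows occur in the original one. ∎

*Proof of Theorem 5.* (1) This is the counting argument behind the data-rate theorem (Tatikonda and Mitter, 2004). Let $u=0$ and $w=0$. Let only the packets at the times $jh$ arrive, and let the noise round each output to the nearest integer.

Suppose that an observer has error at most $\gamma'$. The earlier packets determine $\hat x(jh-T/2)$, so they confine $x(jh)$ to a ball of radius $O(\gamma')$. Hence the packet at time $jh$, including its index, has at most $P=O(\gamma'+1)$ possible contents.

Let $x(0)$ range over the unit ball of the unstable subspace. The resulting states $x(jh)$ fill a set whose volume in that subspace is proportional to $e^{Hjh}$. They are covered by $O(P^j)$ balls of radius $\gamma'$. Letting $j\to\infty$ gives $P\ge e^{Hh}$, which proves the bound.

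(2) Use the sequence of Proposition 12. At least one packet arrives in each interval $[jh,(j+1)h)$, and the observer uses the first one. For $t\in[t_j,t_{j+1}]$, the age of packet $j-l$ lies between $(l-1)h$ and $(l+2)h$.

Compared with the ages $lh$, this raises $m_\nu$ by at most $2Hh$ and lowers $m_{\nu-1}$ by at most $Hh$. So $\mu\le97Hh$, and Proposition 10 applies. ∎

*Proof of Corollary 6.* Theorems 4 and 5(1) give $\kappa\ge H$.

For a list (4), take an optimal assignment of size $\nu-1$ that uses the latest samples of each sampler. By Lemma 1(2), the missing eigenvalue can be added at some sampler $i$. Give it the latest sample of $i$, and move every other eigenvalue of $i$ to the next older sample of $i$. The cost rises by at most $pE_i$. Hence $\kappa\le p\max_iE_i$.

If every $(A,c_i^0)$ is detectable, then (3) does not involve the senders. The same move can then be made in the whole list, and it costs at most $H$.

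If $\sum_iE_i=H$, every assignment of size $\nu$ gives sampler $i$ real parts with sum $E_i$. Take $i$ with the largest $E_i$, and choose (4) so that its ages are $p,2p,\dots$. Reversing the move in an optimal assignment saves $pE_i$. Hence $\kappa\ge pE_i$. ∎

## 4. Numerical Examples

In this section, we evaluate the rates for four plants.

First, the fourth-order plant of Tadenuma et al. (2018) has the unstable eigenvalues $0.1965\pm2.1188\,\mathrm i$, and its other two eigenvalues are stable. Almost every row $c_i$ detects it. So $\kappa=H$, which is about $0.393$, and round-robin scheduling has the best possible rate for almost every $T$ and $C$. Asymptotically, each tenfold reduction of the noise and disturbance bounds allows about $5.9$ more time units without a packet at the same accuracy.

Next, let $A=\operatorname{diag}(3,2,1)$. Let sampler 1 see the eigenvalues 3 and 2, and let sampler 2 see the eigenvalues 2 and 1. If sampler 1 sent the latest packet, then
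$$m_3=3s_1+\min\{s_2+2s_3,\ 2s_2+s_4\},\qquad m_2=2s_1+s_2 .$$
The largest value of $\mu$ is 7, attained at $s_k=k$. If sampler 2 sent the latest packet, then
$$m_3=2s_1+3s_2+s_3,\qquad m_2=\min\{2s_1+s_3,\ s_1+2s_2\},$$
and $\mu\le6$. Hence $\kappa=7$, strictly between $H=6$ and $p\max_iE_i=10$.

Third, let $A=\operatorname{diag}(1,0,\dots,0)$ and $C^0=I_p$. Every sampler is needed for detectability. We have $H=1$ and $\kappa=p$, so the upper bound in Corollary 6 is attained.

Finally, let $A=\operatorname{diag}(1,\epsilon)$ with $\epsilon>0$, and $C^0=I_2$. Take any periodic schedule, and let only the packets at multiples of $h$ arrive. If sampler 2 is never polled, the error is unbounded. Otherwise, sampler 1 is sometimes silent for a time $2h$, and the disturbance alone forces an error of at least $e^{2h}-1$. Since $H=1+\epsilon$, the constant in Theorem 5(2) cannot be less than 2.

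## 5. Conclusion

For generic sampling periods and generic output matrices with given observable subspaces, we have determined the rate at which bounded dropouts amplify noise under round-robin scheduling. This rate can exceed the entropy limit by a factor equal to the number of samplers. A suitable periodic schedule stays within a factor of 100 of that limit.

The results are asymptotic in $\bar d$, the polynomial factors depend on the plant, and the period of the schedule may be long. The best universal constant lies between 2 and 100, and its value remains open.

## References

Arora, A.S., and Dilip, S. (2020). Impact of packet dropouts on the performance of optimal controllers and observers. arXiv:2006.11789.

Baranowski, J. (2026). Beyond observability: Sharp sample bounds for minimax state reconstruction. arXiv:2610.26326.

Braslavsky, J.H., Middleton, R.H., and Freudenberg, J.S. (2007). Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Transactions on Automatic Control*, 52(8).

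Brudnyi, Yu.A., and Ganzburg, M.I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7.

Carbery, A., Christ, M., and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society*, 12.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach.

Gąsieniec, L., Klasing, R., Levcopoulos, C., Lingas, A., Min, J., and Radzik, T. (2017). Bamboo garden trimming problem. In *SOFSEM 2017*.

Hook, J. (2015). Max-plus singular values. *Linear Algebra and its Applications*, 486.

Jungers, R.M., Kundu, A., and Heemels, W.P.M.H. (2018). Observability and controllability analysis of linear systems subject to data losses. *IEEE Transactions on Automatic Control*, 63(10).

Kwon, W.H., and Pearson, A.E. (1978). On feedback stabilization of time-varying discrete linear systems. *IEEE Transactions on Automatic Control*, 23(3).

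Liu, C.L., and Layland, J.W. (1973). Scheduling algorithms for multiprogramming in a hard-real-time environment. *Journal of the ACM*, 20(1).

Murota, K. (2000). *Matrices and Matroids for Systems Analysis*. Springer.

Nešić, D., and Teel, A.R. (2004). Input-output stability properties of networked control systems. *IEEE Transactions on Automatic Control*, 49(10).

Park, S.Y., and Sahai, A. (2013). Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling. arXiv:1308.6107.

Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics*, 13.

Sinopoli, B., Schenato, L., Franceschetti, M., Poolla, K., Jordan, M.I., and Sastry, S.S. (2004). Kalman filtering with intermittent observations. *IEEE Transactions on Automatic Control*, 49(9).

Tadenuma, T., Ogura, M., and Sugimoto, K. (2018). Sampled-data state observation over lossy networks under round-robin scheduling. arXiv:1810.00318.

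Tatikonda, S., and Mitter, S. (2004). Control under communication constraints. *IEEE Transactions on Automatic Control*, 49(7).

Topkis, D.M. (1978). Minimizing a submodular function on a lattice. *Operations Research*, 26(2).

Zhao, L., Zhang, W., Hu, J., Abate, A., and Tomlin, C.J. (2014). On the optimal solutions of the infinite-horizon linear sensor scheduling problem. *IEEE Transactions on Automatic Control*, 59(10).
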